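# On the penalization of an optimal control problem with gradient constraints: a proof by nested sets

Claude

*Autonomous unpublished manuscript*

Equality constraints on the gradient of a control need not admit Lagrange multipliers. For a linear-quadratic elliptic problem with such constraints and $H^1$-regularization, Deng, Mehlitz, and Prüfert therefore proposed a quadratic penalty method. They showed that, if the problem is feasible, a subsequence of the penalized solutions converges weakly to the optimal solution. In this note, their theorem is derived from the parallelogram law and completeness. Suitable sublevel sets of the penalized objectives are nested and shrink to a point, and the inequality defining these sets shows that this point is feasible and optimal. The same argument gives existence and uniqueness of all minimizers involved, as well as strong $H^1$-convergence of the whole sequence. It uses no weak convergence, compact embedding, or optimality condition.

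**Keywords:** Cantor's intersection theorem, Control gradient constraints, Optimal control, Penalty method

**MSC:** 49J20, 49K20, 90C25, 90C48

## 1 Introduction

If controls are taken from $H^1(\Omega)$, their slope can be prescribed by a constraint $\vec{\mathbf b}\cdot\nabla u=\mathbf g$. Deng et al. [2018] showed that the Karush-Kuhn-Tucker conditions may fail for the resulting elliptic control problem. Their main result, [Deng et al., 2018, Theorem 6.2], states that quadratic penalization finds the solution nevertheless, provided a feasible point exists. Related penalty methods for box and complementarity constraints appear in Deng et al. [2019] and Clason et al. [2019].

Several routes to this theorem are available. The original proof extracts a weakly convergent subsequence, applies the compact embedding $H^1(\Omega)\hookrightarrow L^2(\Omega)$, and uses weak lower semicontinuity once for feasibility and once for optimality. Alternatively, penalization can be read as Tikhonov regularization, cf. Bensoussan and Kenneth [1968]. Strong convergence then follows from the normal equations and the minimum-norm solution, by spectral calculus or by density of the range of an adjoint in the complement of a kernel, see Engl et al. [1996] and Clason [2020]. A third route inserts the optimality conditions of two penalized problems into the Cauchy sequence lemma of Crandall and Pazy [1969] and identifies the limit afterwards. In particular, strong convergence for strongly convex problems is classical and is not claimed as new.

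The proof below is simpler than these routes in a concrete sense. It needs no weak topology, adjoint, derivative, or prior existence theorem. A single diameter estimate yields one point, for which convergence, feasibility, optimality, and uniqueness are then read off.

The ingredients are old. Bounding distances by the parallelogram law is the usual proof of the projection theorem. Combined with a monotone limit of minimal values, it also gives the convergence of projections onto decreasing convex sets, see [Brezis, 2011, Chapter 5]. Shrinking sublevel sets characterize well-posedness in Furi and Vignoli [1970], and constrained versions of well-posedness are applied to penalty methods in Huang and Yang [2006]. These are the closest antecedents known to me.

What keeps the present argument short is the choice of the level. If the sets are cut at the optimal value of the constrained problem, one must first show that the penalized values converge to it. This is the zero duality gap property, see e.g. Dolgopolik [2025]. Here, the sets are cut at the *limit of the penalized values*. They then shrink automatically, and the absence of a gap is a by-product. I have not found this arrangement in the literature, although an argument this elementary may have been noticed before.

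Section 2 fixes the problem and the assumptions. Section 3 contains the nested set argument, and Section 4 applies it to the control problem. For completeness, Section 5 recovers the other theorem of Deng et al. [2018], an optimality condition for controls that are constant in one variable, assuming a well-posed state equation.

## 2 Problem statement

Let $\Omega\subset\mathbb R^d$ be a bounded domain with the cone condition, and let $\Gamma$ be its boundary. For $(y,u)\in H^1(\Omega)\times H^1(\Omega)$, the problem of interest reads

$$
\begin{aligned}
\tfrac12\|y-\mathbf y_{\mathrm d}\|_{L^2(\Omega)}^2+\tfrac\lambda2\|u\|_{H^1(\Omega)}^2&\to\min_{y,u}\\
-\nabla\cdot(\mathbf C\nabla y)+\mathbf a y&=u&&\text{in }\Omega\\
\vec{\mathbf n}\cdot(\mathbf C\nabla y)+\mathbf d y&=0&&\text{on }\Gamma\\
\vec{\mathbf b}\cdot\nabla u&=\mathbf g&&\text{a.e. on }\Omega.
\end{aligned}
\tag{OCGC}
$$

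The state equation means that, for all $v\in H^1(\Omega)$,

$$
B(y,v):=\int_\Omega\big((\mathbf C\nabla y)\cdot\nabla v+\mathbf a yv\big)\,\mathrm dx+\int_\Gamma\mathbf d yv\,\mathrm ds=\int_\Omega uv\,\mathrm dx. \tag{1}
$$

For $\gamma>0$, problem (OCGC($\gamma$)) is obtained by deleting the gradient constraint and adding $\frac\gamma2\|\vec{\mathbf b}\cdot\nabla u-\mathbf g\|_{L^2(\Omega)}^2$ to the objective. The setting of [Deng et al., 2018, Section 2] has the following two parts.

**Assumption 2.1.** *The matrix function $\mathbf C\in L^\infty(\Omega;\mathbb R^{d\times d})$ is symmetric and uniformly elliptic with constant $c_0>0$. The coefficients $\mathbf a\in L^\infty(\Omega)$ and $\mathbf d\in L^\infty(\Gamma)$ are not both zero. Moreover, $\lambda>0$, $\vec{\mathbf b}\in L^\infty(\Omega;\mathbb R^d)$, and $\mathbf y_{\mathrm d},\mathbf g\in L^2(\Omega)$.*

**Assumption 2.2.** *For each $u\in L^2(\Omega)$, equation (1) has exactly one solution $y=\mathrm S[u]$, and the linear operator $\mathrm S\colon L^2(\Omega)\to H^1(\Omega)$ is bounded.*

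Deng et al. [2018] state Assumption 2.2 as a consequence of Assumption 2.1 and use it in their proof. This is the standard Lax-Milgram situation when $\mathbf a,\mathbf d\ge0$, a sign condition made explicit in Clason et al. [2019]. For arbitrary signs it can fail: with $\Omega=(0,1)$, $\mathbf C=1$, $\mathbf a=-\pi^2$, and $\mathbf d=0$, the function $\cos(\pi x)$ solves (1) for $u=0$. Both assumptions are therefore listed. Proposition 4.2 shows that the convergence theorem remains true without the second one.

## 3 Notation and preliminary results

### 3.1 Basic notation

All spaces are real, and $\langle\cdot,\cdot\rangle_{\mathcal H}$ denotes the inner product of a Hilbert space $\mathcal H$. The parallelogram law is used in the form

$$
\forall f,h\in\mathcal H\colon\qquad \tfrac12\|f\|_{\mathcal H}^2+\tfrac12\|h\|_{\mathcal H}^2-\big\|\tfrac{f+h}2\big\|_{\mathcal H}^2=\tfrac14\|f-h\|_{\mathcal H}^2. \tag{2}
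$$

Let $K_\gamma$, $\gamma>0$, be nonempty closed subsets of a Banach space which decrease as $\gamma$ grows and satisfy $\operatorname{diam}K_\gamma\to0$ as $\gamma\to\infty$. Cantor's intersection theorem says that they have exactly one common point. Indeed, any choice $x_n\in K_n$, $n\in\mathbb N$, is a Cauchy sequence whose limit lies in every $K_\gamma$, and two common points have distance zero.

### 3.2 Nested sublevel sets

The next lemma contains the whole convergence argument.

**Lemma 3.1.** *Let $\mathcal X$ be a Banach space, let $J,P\colon\mathcal X\to[0,\infty)$ be continuous, and set $F_\gamma:=J+\gamma P$. Suppose that there is $c>0$ with*

$$
\forall\gamma>0\ \forall u,v\in\mathcal X\colon\qquad c\,\|u-v\|_{\mathcal X}^2\le\tfrac12F_\gamma(u)+\tfrac12F_\gamma(v)-F_\gamma\big(\tfrac{u+v}2\big). \tag{3}
$$

*(a) If $P$ has a zero, then $J$ has a unique minimizer $\bar u$ on $\{P=0\}$, and any minimizers $u_\gamma$ of $F_\gamma$ converge in norm to $\bar u$ as $\gamma\to\infty$.*

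*(b) Every $F_\gamma$ has a unique minimizer.*

*Proof.* (a) The value $m(\gamma):=\inf F_\gamma\ge0$ is nondecreasing in $\gamma$, and $m(\gamma)\le J(v)$ whenever $P(v)=0$. Hence, it increases to a finite limit $M\le\inf_{\{P=0\}}J$. The sets

$$
K_\gamma:=\{u\in\mathcal X\mid J(u)+\gamma P(u)\le M+1/\gamma\}
$$

are closed and decreasing. Since $m(\gamma)<M+1/\gamma$, each $K_\gamma$ is nonempty and contains any minimizer of $F_\gamma$. By (3),

$$
c\,(\operatorname{diam}K_\gamma)^2\le M+1/\gamma-m(\gamma)\to0.
$$

Thus, the sets have exactly one common point $\bar u$, and $\|u_\gamma-\bar u\|_{\mathcal X}\le\operatorname{diam}K_\gamma\to0$. By their definition, a point $u$ lies in all of them if and only if $P(u)=0$ and $J(u)\le M$. So $P(\bar u)=0$ and $J(\bar u)\le M$, whereas $J>M$ at every other zero of $P$.

(b) Apply the first assertion of (a) to the pair $(F_\gamma,0)$ in place of $(J,P)$. □

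## 4 Convergence of the penalization technique

The following result contains [Deng et al., 2018, Theorem 6.2]. As in that theorem, the penalty parameters need not be monotone.

**Theorem 4.1.** *Let Assumptions 2.1 and 2.2 hold, let (OCGC) be feasible, and let $\gamma_k>0$ satisfy $\gamma_k\to\infty$. Then (OCGC) has a unique global minimizer $(\bar y,\bar u)$, each (OCGC($\gamma_k$)) has a unique global minimizer $(\bar y_k,\bar u_k)$, and the whole sequence satisfies*

$$
\bar y_k\to\bar y\quad\text{and}\quad\bar u_k\to\bar u\qquad\text{strongly in }H^1(\Omega).
$$

*In particular, $(\bar y_k,\bar u_k)$ converges weakly to $(\bar y,\bar u)$ in $H^1(\Omega)\times H^1(\Omega)$, and $\bar u_k\to\bar u$ in $L^2(\Omega)$.*

*Proof.* On $\mathcal X:=H^1(\Omega)$, define

$$
J(u):=\tfrac12\|\mathrm S[u]-\mathbf y_{\mathrm d}\|_{L^2(\Omega)}^2+\tfrac\lambda2\|u\|_{H^1(\Omega)}^2,\qquad
P(u):=\tfrac12\|\vec{\mathbf b}\cdot\nabla u-\mathbf g\|_{L^2(\Omega)}^2. \tag{4}
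$$

Problem (OCGC) minimizes $J$ on $\{P=0\}$, and (OCGC($\gamma$)) minimizes $J+\gamma P$. Both functionals are continuous because $\mathrm S$ and $\vec{\mathbf b}$ are bounded. Apply (2) to the three squares in $J+\gamma P$. The regularization term contributes $\frac\lambda8\|u-v\|_{H^1(\Omega)}^2$ to the right-hand side of (3), and the other two contributions are nonnegative. Hence, Lemma 3.1 applies with $c=\lambda/8$. It gives existence, uniqueness, and $\bar u_k\to\bar u$ in $H^1(\Omega)$. Consequently, $\bar y_k=\mathrm S[\bar u_k]\to\mathrm S[\bar u]=\bar y$ in $H^1(\Omega)$. □

This completes the proof of the main result. The rest of this section concerns only coefficients for which the operator $\mathrm S$ does not exist.

On a bounded Lipschitz domain, for each $\varepsilon>0$ there is $C_\varepsilon>0$ such that

$$
\forall y\in H^1(\Omega)\colon\qquad\|y\|_{L^2(\Gamma)}^2\le\varepsilon\|\nabla y\|_{L^2(\Omega;\mathbb R^d)}^2+C_\varepsilon\|y\|_{L^2(\Omega)}^2, \tag{5}
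$$

see [Grisvard, 1985, Theorem 1.5.1.10]. A bounded domain with the cone condition is a finite union of Lipschitz domains, see [Adams and Fournier, 2003, Chapter 4], and their boundaries cover $\Gamma$. If $\Omega$ is not Lipschitz, boundary values in (1) are understood as traces from these subdomains, with a fixed choice on overlaps. Then (5) carries over by summation.

**Proposition 4.2.** *With boundary values understood in this way, Theorem 4.1 holds without Assumption 2.2.*

*Proof.* By (5), the form $B$ is bounded. So the pairs $(y,u)$ satisfying (1) form a closed subspace $\mathcal X$ of $H^1(\Omega)\times H^1(\Omega)$. Test (1) with $v=y$ and use (5) with $\varepsilon\|\mathbf d\|_{L^\infty(\Gamma)}\le c_0/2$. This gives

$$
\tfrac{c_0}2\|\nabla y\|_{L^2(\Omega;\mathbb R^d)}^2\le\big(\|\mathbf a\|_{L^\infty(\Omega)}+C_\varepsilon\|\mathbf d\|_{L^\infty(\Gamma)}\big)\|y\|_{L^2(\Omega)}^2+\|u\|_{L^2(\Omega)}\|y\|_{L^2(\Omega)}.
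$$

Hence, there is $\kappa>0$ such that

$$
\forall(y,u)\in\mathcal X\colon\qquad\|(y,u)\|_{\mathcal X}^2\le\kappa\big(\|y\|_{L^2(\Omega)}^2+\lambda\|u\|_{H^1(\Omega)}^2\big).
$$

Define $J$ and $P$ on $\mathcal X$ by (4), with $y$ in place of $\mathrm S[u]$. They are continuous, and (2) yields (3) with $c=1/(8\kappa)$. Lemma 3.1 now gives all assertions. □

## 5 Controls that are constant in one variable

Let $\Omega=I\times D$ with a bounded open interval $I$ and a bounded domain $D\subset\mathbb R^{d-1}$, and let the gradient constraint be $\partial_{x_1}u=0$. As usual, the functions in $H^1(\Omega)$ satisfying this constraint are identified with the elements of $H^1(D)$, extended constantly in $x_1$. The next statement is [Deng et al., 2018, Theorem 5.1]. Its proof is the standard adjoint state computation.

**Theorem 5.1.** *In this setting, under Assumptions 2.1 and 2.2, (OCGC) has exactly one solution. A feasible pair $(\bar y,\bar u)$ is that solution if and only if there are $p\in H^1(\Omega)$ and $q\in L^2(D)$ with*

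$$
\begin{aligned}
B(p,v)&=\langle\bar y-\mathbf y_{\mathrm d},v\rangle_{L^2(\Omega)}&&\text{for all }v\in H^1(\Omega),\\
q&=\lambda|I|\bar u+\textstyle\int_Ip(x_1,\cdot)\,\mathrm dx_1,\\
0&=\langle q,w\rangle_{L^2(D)}+\lambda|I|\textstyle\sum_{i=2}^d\langle\partial_{x_i}\bar u,\partial_{x_i}w\rangle_{L^2(D)}&&\text{for all }w\in H^1(D).
\end{aligned}
\tag{6}
$$

*Proof.* The pair $(0,0)$ is feasible, so Theorem 4.1 gives existence and uniqueness. The first two lines of (6) merely define $p=\mathrm S[\bar y-\mathbf y_{\mathrm d}]$ and $q$, where $q\in L^2(D)$ by the Cauchy-Schwarz inequality. For $w\in H^1(D)$, the symmetry of $B$ gives

$$
\langle\bar y-\mathbf y_{\mathrm d},\mathrm S[w]\rangle_{L^2(\Omega)}=B(p,\mathrm S[w])=\langle p,w\rangle_{L^2(\Omega)}.
$$

Expanding the squares in (4) therefore shows, for $t\in\mathbb R$,

$$
J(\bar u+tw)-J(\bar u)=t\big(\langle p,w\rangle_{L^2(\Omega)}+\lambda\langle\bar u,w\rangle_{H^1(\Omega)}\big)+\tfrac{t^2}2\big(\|\mathrm S[w]\|_{L^2(\Omega)}^2+\lambda\|w\|_{H^1(\Omega)}^2\big).
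$$

This is nonnegative for all $t$ and $w$ exactly when the coefficient of $t$ vanishes for all $w$. By Fubini's theorem, that coefficient is the right-hand side of the last line of (6). □
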